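\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ml}[2]{\mathcal{L}(#1\to #2)}

\title{A Direct Proof of the Maximal Leakage Bound\\
for Adaptive Data Analysis via Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test that rarely fails when fixed in advance may fail often when it is chosen
after seeing the data. Esposito, Gastpar and Issa proved that the failure
probability grows at most by the exponential of the maximal leakage from the data
to the choice. Maximal leakage is defined as the largest advantage in a guessing
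game. Existing proofs first invoke a theorem that evaluates this supremum, and
then perform a change of measure. We give a proof that needs neither step. From
the failure event we build one guessing game whose advantage is exactly the ratio
to be bounded, so that the theorem becomes an instance of the definition. The
proof takes a few lines and invokes no earlier result. It extends to arbitrary
measurable spaces without the use of densities.
\end{abstract}

\section{Introduction}

Classical statistical guarantees concern a hypothesis that is fixed before the
data are drawn. An analyst, however, usually looks at the data $X$ and only then
selects a hypothesis $Y$. Each fixed hypothesis may be misleading on just a small
fraction of datasets, while the selected one is misleading on most of them.

Esposito, Gastpar and Issa~\cite{EGI19} showed that this effect is controlled by
the \emph{maximal leakage} $\ml{X}{Y}$. By definition, $\exp(\ml{X}{Y})$ is the
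largest factor by which seeing $Y$ can raise the chance of guessing a randomized
function of $X$. Their proof does not work with this definition directly. It
starts from a theorem of Issa, Kamath and Wagner~\cite{IKW16,IWK20}, which says
that on finite alphabets
\begin{equation}\label{eq:formula}
\exp(\ml{X}{Y})=\sum_{y}M_y,
\qquad\text{where}\quad M_y=\max_{x:P_X(x)>0}P_{Y|X}(y|x).
\end{equation}
Every later proof that we know of also starts from \eqref{eq:formula} or an
equivalent formula. In this paper we show that no such formula is needed.

\subsection{Overview of Results}

For $E\subseteq\X\times\Y$, write $E_y=\{x:(x,y)\in E\}$. We reprove the main
theorem of~\cite{EGI19}, with the same constant and no added assumption.

\begin{theorem*}[Theorem~\ref{thm:main} below]
$P_{XY}(E)\le \exp(\ml{X}{Y})\cdot\max_{y\in\Y}P_X(E_y)$.
\end{theorem*}

The argument is as follows. Pick a hypothesis $V\in\Y$ uniformly at random. If
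$(X,V)\in E$, let the secret be $V$. Otherwise let it be a dummy symbol that is
too random to be worth guessing. A blind guess $y$ is then correct with
probability $P_X(E_y)/|\Y|$, and the guess $Y$ is correct with probability
$P_{XY}(E)/|\Y|$. By definition, the guess $Y$ beats the best blind guess by a
factor of at most $\exp(\ml{X}{Y})$.

The generalization and false discovery bounds of~\cite{EGI19} follow at once
(Theorems~\ref{thm:gen} and~\ref{thm:test}). We also give two supplements, on
which the proof above does not depend: a derivation of \eqref{eq:formula}
\emph{from} the theorem (Lemma~\ref{lem:formula}), and the extension to general
alphabets (Theorem~\ref{thm:general}). These statements are known in substance.
Our contribution is the route to them.

\subsection{More Related Work}

The proofs in~\cite{EGI19,IEG19} compare each posterior $P_{X|Y=y}$ with $P_X$
through the R\'enyi divergence of order infinity. The bound was later derived from
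H\"older's inequality~\cite{EGI21}, and from the data processing inequality by
Liu, Fan and G\"und\"uz~\cite[Corollary~5]{LFG26}. The shortest earlier argument
we know bounds $P_{Y|X}(y|x)$ by $M_y$ and then applies \eqref{eq:formula}. This
estimate goes back at least to the ``Miracle'' theorem on gain functions of Alvim,
Chatzikokolakis, Palamidessi and Smith~\cite{ACPS12}. A direct derivation from the
numbers $M_y$ is also given by Zhou, Shiu and Liu~\cite[Appendix~C]{ZSL26}. We
compare our proof with this argument in Section~\ref{sec:compare}.

Our construction has two close precedents. Splitting probability into pieces too
small to help a blind guesser is the idea of the \emph{shattering channel}, with
which \eqref{eq:formula} is proved in~\cite{IWK20}. Turning a gain function into a
secret to be guessed is an idea of Saeidian, Cervia, Oechtering and
Skoglund~\cite[Theorem~2]{SCOS23}, who do so for the leakage to a single outcome
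$y$ by generalizing that channel. Our secret is such a conversion for the
indicator of $E$. It consists of one round of rejection sampling, and it serves all
outcomes $y$ at once. We have not found this proof of Theorem~\ref{thm:main} in
the literature.

\subsection{Outline}

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the
results and compares the proofs. The main proof is in Appendix~\ref{app:main} and
can be read immediately after Definition~\ref{def:ml}. Appendix~\ref{app:tools}
records two standard tools used elsewhere in the paper, and
Appendix~\ref{app:more} proves the supplements.

\section{Problem setting}\label{sec:setting}

\subsection{Adaptive Data Analysis}

The data are a random variable $X$ with values in $\X$. A possibly randomized
algorithm $\A$ returns $Y=\A(X)\in\Y$. The output may be the transcript of several
analyses, each chosen in view of the earlier ones, as in~\cite{DFHPRR15}. Only the
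joint law $P_{XY}$ matters here, and it is arbitrary. An event
$E\subseteq\X\times\Y$ lists the bad pairs, and its fiber $E_y$ is the set of
datasets that are bad for the fixed output $y$.

As in~\cite{EGI19}, alphabets are finite, except where we say otherwise.
Logarithms are natural.

\subsection{Maximal Leakage}

We use the same definition as~\cite[Definition~2]{EGI19}.

\begin{definition}[\cite{IKW16,IWK20}]\label{def:ml}
The maximal leakage from $X$ to $Y$ is
\begin{equation}
\ml{X}{Y}=\sup_{U-X-Y-\hat U}\log\frac{\Prob(U=\hat U)}{\max_u\Prob(U=u)}.
\end{equation}
The supremum ranges over all Markov chains $U-X-Y-\hat U$ in which $U$ and $\hat U$
share a finite alphabet, of any size.
\end{definition}

We call $U$ the \emph{secret} and $\hat U$ the \emph{guess}. The definition applies
unchanged when $\X$ and $\Y$ are arbitrary measurable spaces.

\section{Main Results}\label{sec:main}

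\subsection{Overfitting implies a guessing advantage}

If an algorithm lands in $E$ much more often than any fixed output does, then its
output is itself a good guess of a suitable secret. This forces the leakage to be
large.

\begin{theorem}[{\cite[Theorem~1]{EGI19}}]\label{thm:main}
For every joint law $P_{XY}$ and every event $E\subseteq\X\times\Y$,
\begin{equation}
P_{XY}(E)\le\exp(\ml{X}{Y})\cdot\max_{y\in\Y}P_X(E_y).
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:main}. The next two theorems are deduced from it
as in~\cite{EGI19}. Let $S$ consist of $n$ labeled points drawn independently from
a law $\mathcal P$. For a classifier $h$, let $L_{\mathcal P}(h)$ be its error
probability under $\mathcal P$, and let $L_S(h)$ be its fraction of errors on $S$.

\begin{theorem}[\cite{EGI19}]\label{thm:gen}
If a learning algorithm returns the classifier $H=\A(S)$, then for every $\eta>0$,
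\begin{equation}
\Prob\big(|L_{\mathcal P}(H)-L_S(H)|>\eta\big)\le 2\exp\big(\ml{S}{H}-2n\eta^2\big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hoeffding}, each fiber of
$\{(s,h):|L_{\mathcal P}(h)-L_s(h)|>\eta\}$ has probability at most
$2\exp(-2n\eta^2)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Post-selection Hypothesis Testing}

Let $\mathcal T$ be a set of tests, and let $\mathcal T_0$ consist of those whose
null hypothesis is true. Each test $t$ has a $p$-value $p_t$, so that
$\Prob(p_t(X)\le\sigma)\le\sigma$ for $t\in\mathcal T_0$ and $\sigma\in[0,1]$.

\begin{theorem}[\cite{EGI19}]\label{thm:test}
If the test $\A(X)\in\mathcal T$ is run at level $\sigma$, then a false discovery
has probability at most $\exp(\ml{X}{\A(X)})\cdot\sigma$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\{(x,t):t\in\mathcal T_0,\ p_t(x)\le\sigma\}$.
\end{proof}

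\subsection{Maximal Leakage and its Closed Form}\label{sec:compare}

Put $\beta=\max_yP_X(E_y)$. Written out from Definition~\ref{def:ml}, the shortest
earlier proof has two stages. The first is a change of measure, in which $x$ runs
over the support of $P_X$:
\begin{equation}\label{eq:stage1}
P_{XY}(E)=\sum_y\sum_{x\in E_y}P_X(x)P_{Y|X}(y|x)
\le\sum_yM_y\,P_X(E_y)\le\beta\sum_yM_y.
\end{equation}
The second, which is normally cited, is one half of \eqref{eq:formula}:
\begin{equation}\label{eq:stage2}
\sum_yM_y\le\exp(\ml{X}{Y}).
\end{equation}
This is the half that requires a construction. In~\cite{IWK20}, one takes the least
positive mass $p$ of $P_X$ and splits each $x$ into $\lceil P_X(x)/p\rceil$ pieces,
all of mass $p$ except possibly the last. One then computes the joint law of the
piece and $Y$, and optimizes the guess for each $y$.

Our proof replaces both stages by a single construction. It does not compute with
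$P_{Y|X}$ or $P_{X|Y}$, needs no care about supports, and optimizes no guess. Nor
is anything lost along the way: the advantage in our game \emph{equals}
$P_{XY}(E)/\beta$.

The comparison concerns the theorem as stated in~\cite{EGI19}, with leakage defined
by guessing. If one instead adopts \eqref{eq:formula} as the definition, then the
known line \eqref{eq:stage1} is a complete proof, and we do not claim to shorten
it. Under Definition~\ref{def:ml}, however, citing \eqref{eq:stage2} amounts to
citing an equivalent form of the theorem. It implies Theorem~\ref{thm:main} by
\eqref{eq:stage1}, and in Appendix~\ref{app:more} we deduce it from
Theorem~\ref{thm:main}. This also recovers the closed form.

\begin{lemma}[{\cite[Theorem~1]{IWK20}}]\label{lem:formula}
Formula \eqref{eq:formula} holds for every joint law on finite alphabets.
\end{lemma}

\subsection{Maximal Leakage and General Alphabets}

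The versions of the bound for general alphabets in~\cite{EGI21,LFG26} work with the
density of $P_{XY}$ with respect to $P_X\otimes P_Y$. Relating them to
Definition~\ref{def:ml} requires the measure-theoretic form of \eqref{eq:formula},
which is~\cite[Theorem~7]{IWK20}. Our proof never uses the finiteness of $\X$, and
an approximation by rectangles removes the finiteness of $\Y$.

\begin{theorem}\label{thm:general}
Let $\X$ and $\Y$ be measurable spaces, and let $E$ belong to the product
$\sigma$-algebra. Suppose that $\ml{X}{Y}<\infty$ and that $P_X(E_y)\le\beta$ for
$P_Y$-almost every $y$. Then
\begin{equation}
P_{XY}(E)\le\exp(\ml{X}{Y})\cdot\beta.
\end{equation}
\end{theorem}

Appendix~\ref{app:more} contains the proof. Absolute continuity is not assumed. It
is a consequence, since the case $\beta=0$ says that finite leakage implies
$P_{XY}\ll P_X\otimes P_Y$.

\appendix

\section{Standard Tools}\label{app:tools}

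The first lemma is used only for Theorem~\ref{thm:gen}, and the second only for
Theorem~\ref{thm:general}.

\begin{lemma}[Hoeffding~\cite{Hoe63}]\label{lem:hoeffding}
If $\bar Z$ is the average of $n$ independent random variables with values in
$[0,1]$, then $\Prob(|\bar Z-\mathbb E\bar Z|>\eta)\le2\exp(-2n\eta^2)$ for every
$\eta>0$.
\end{lemma}

\begin{lemma}[{\cite[\S13]{Hal50}}]\label{lem:approx}
Let $\mu$ be a finite measure on the $\sigma$-algebra generated by an algebra
$\mathcal R$. For every measurable $E$ and every $\delta>0$, there is
$F\in\mathcal R$ with $\mu(E\triangle F)\le\delta$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $m=|\Y|$ and $\beta=\max_yP_X(E_y)$. If $\beta=0$, then
$P_{XY}(E)\le\sum_yP_X(E_y)=0$, so assume $\beta>0$. Independently of $(X,Y)$, draw
$V$ uniformly from $\Y$ and $D$ uniformly from a set of $\lceil m/\beta\rceil$
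dummy symbols outside $\Y$. Set
\begin{equation}
U=\begin{cases}V&\text{if }(X,V)\in E,\\ D&\text{otherwise,}\end{cases}
\qquad\qquad \hat U=Y.
\end{equation}
Since $U$ is a function of $X$ and of independent randomness, $U-X-Y-\hat U$ is a
Markov chain. Each dummy value of $U$ has probability at most $\beta/m$, and
\begin{align}
\Prob(U=y)&=\Prob\big(V=y,\ (X,y)\in E\big)=P_X(E_y)/m\qquad(y\in\Y),\\
\Prob(U=Y)&=\Prob\big(V=Y,\ (X,Y)\in E\big)=P_{XY}(E)/m.
\end{align}
Thus $\max_u\Prob(U=u)=\beta/m$, and Definition~\ref{def:ml} gives
$\exp(\ml{X}{Y})\ge P_{XY}(E)/\beta$.
\end{proof}

\section{Further Maximal Leakage properties}\label{app:more}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
We first deduce \eqref{eq:stage2} from Theorem~\ref{thm:main}. Let $T$ be uniform
on $\{1,\dots,k\}$ and independent of $(X,Y)$. Summing out $T$ turns any Markov
chain $U-(X,T)-Y-\hat U$ into a Markov chain $U-X-Y-\hat U$. Hence
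$\ml{(X,T)}{Y}\le\ml{X}{Y}$.

For each $y$, choose $x_y$ in the support of $P_X$ attaining $M_y$, and let
$p=\min_yP_X(x_y)>0$. Every fiber of the event
\[
\big\{((x,t),y):\ x=x_y,\ t\le kp/P_X(x_y)\big\}
\]
has probability at most $p$. So Theorem~\ref{thm:main} gives
\[
\sum_yP_X(x_y)\,M_y\,\frac{\lfloor kp/P_X(x_y)\rfloor}{k}\le\exp(\ml{X}{Y})\cdot p.
\]
Letting $k\to\infty$ and dividing by $p$ yields \eqref{eq:stage2}.

The reverse inequality is the standard estimate of~\cite{IWK20}. For any chain in
Definition~\ref{def:ml},
\[
\Prob(U=\hat U)
=\sum_{y,u}P_{\hat U|Y}(u|y)\sum_{x:P_X(x)>0}P_{UX}(u,x)P_{Y|X}(y|x)
\le\Big(\sum_yM_y\Big)\max_u\Prob(U=u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $\epsilon>0$ and let $\mu=P_{XY}+P_X\otimes P_Y$. By Lemma~\ref{lem:approx},
there is a finite union $F$ of measurable rectangles with
$\mu(E\triangle F)\le\epsilon^2$. Partition $\Y$ into nonempty measurable cells
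$C_1,\dots,C_m$ on each of which the fiber $F_y$ is constant.

Let $B$ be the union of the cells on which $P_X(F_y)>\beta+\epsilon$. For almost
every $y\in B$ we have $P_X(F_y\setminus E_y)>\epsilon$. Integrating over $B$,
\[
\epsilon\,P_Y(B)\le(P_X\otimes P_Y)(F\setminus E)\le\epsilon^2.
\]
Hence $G=F\setminus(\X\times B)$ satisfies
$P_{XY}(G)\ge P_{XY}(E)-\epsilon^2-\epsilon$. Moreover
$G=\bigcup_iA_i\times C_i$ for measurable sets $A_i$ with
$P_X(A_i)\le\beta+\epsilon$.

Let $I$ be the index of the cell containing $Y$. Run the construction of
Appendix~\ref{app:main} for the pair $(X,I)$ and the event $\{(x,i):x\in A_i\}$,
whose probability is $P_{XY}(G)$. The secret is a function of $X$ and of randomness
drawn independently of $(X,Y)$, and the guess $I$ is a function of $Y$. They are
therefore admissible in the definition of $\ml{X}{Y}$, and we obtain
\[
P_{XY}(E)-\epsilon^2-\epsilon\le P_{XY}(G)\le\exp(\ml{X}{Y})\cdot(\beta+\epsilon).
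\]
Let $\epsilon\to0$.
\end{proof}

\end{document}
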